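\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dn}[1]{\left\| #1\right\|^*_{\X}}
\newcommand{\Otilde}{\widetilde{O}}

\title{Robust Estimation of a Hidden Direction in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples an efficient algorithm needs to learn a Gaussian single-index model when an $\eps$-fraction of the samples, both covariates and labels, is corrupted adversarially.
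Without corruption the answer is $d^{\ell/2}$, where $\ell\ge2$ is the generative exponent of the model.
With corruption, sample-optimal algorithms were known only for $\ell\le2$.
We determine the answer for every $\ell$, up to logarithmic factors.
If $\ell$ is even, $\Otilde(d^{\ell/2})$ samples still suffice, even for constant $\eps$.
If $\ell$ is odd, the answer becomes $d^{\ell/2}+\eps^2d^{(\ell+1)/2}$.
Our algorithms run in polynomial time and have error $O(\eps\sqrt{\log1/\eps}+\sqrt{d/n})$, and the matching lower bounds hold against low-degree tests and statistical queries.
We also determine the corresponding rates for non-Gaussian component analysis, where the sign of the first non-Gaussian moment matters as well as its parity.
\end{abstract}

\section{Introduction}

Many estimation problems ask for a single informative direction $v$ in $d$-dimensional data which otherwise looks like Gaussian noise.
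In a \emph{single-index model}, we see $x\sim\normal(0,I)$ together with a label that depends on $x$ only through $\ip{x,v}$.
In \emph{non-Gaussian component analysis} (NGCA) there are no labels, and it is the law of $\ip{x,v}$ that is unusual.
For clean data, the cost of finding $v$ is governed by the order $\ell$ of the first moment in which $v$ is visible, known as the \emph{generative exponent}.
Efficient algorithms succeed with about $d^{\ell/2}$ samples, and there is good evidence that they cannot do with fewer \cite{DKS17,DH22,DPLB24}.

These algorithms average a polynomial of degree $\ell$ over the data, so a single outlier can ruin them.
One can estimate the moment tensor by robust mean estimation instead \cite{DKKLMS16,DKS18}.
But the tensor has about $d^\ell$ entries, and treating it as a generic vector squares the sample complexity.
Robust algorithms with the right sample complexity have been found for phase retrieval \cite{DB26} and, by Das, Chatterjee and Batra \cite{DCB26}, for a large class of links with $\ell\le2$, where they achieve error $O(\sqrt\eps)$.
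The latter authors ask which links admit efficient robust recovery.
They leave open the case of exponent three or more, as well as the right dependence of the error on $\eps$.
This leads to the following question.

\begin{question}
For which models can a hidden direction be found efficiently from corrupted data, using no more samples than are needed for clean data?
When it cannot, what does the corruption cost?
\end{question}

\subsection{Our Contribution}
We answer this question for every model with a finite generative exponent, and for every $\eps$ below a constant.

\paragraph{Robust single-index models}
Here the answer depends only on the parity of $\ell$.

\begin{theorem}[informal, see Theorems \ref{thm:upper} and \ref{thm:lower}]
Fix a single-index model with generative exponent $\ell\ge2$.
There is an efficient algorithm which recovers $v$ to error $O(\eps\sqrt{\log1/\eps}+\sqrt{d/n})$ from $n$ $\eps$-corrupted samples, provided that, up to logarithmic factors,
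\[
n\gtrsim\begin{cases}d^{\ell/2}&\text{if $\ell$ is even,}\\ d^{\ell/2}+\eps^2d^{(\ell+1)/2}&\text{if $\ell$ is odd.}\end{cases}
\]
For every such model, low-degree tests need this many samples.
\end{theorem}

Thus for odd $\ell$ robustness is free up to $\eps\approx d^{-1/4}$, whatever the value of $\ell$, and costs a factor of $\sqrt d$ when $\eps$ is constant.
We assume nothing about the smoothness of the link or the tails of the label noise, and neither has to be known (Appendix \ref{app:unknown}).
Already for $\ell=2$ our error improves on the $O(\sqrt\eps)$ of \cite{DCB26}, although their algorithm runs in nearly linear time and ours does not.
For a Lipschitz link with Gaussian label noise, the usual two-point and Fano arguments show that error $\Omega(\eps+\sqrt{d/n})$ is unavoidable.

\paragraph{Robust non-Gaussian component analysis}
Here a third regime appears.

\begin{theorem}[informal, see Theorems \ref{thm:upper} and \ref{thm:lower}]
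Suppose that $\ip{x,v}$ is sub-Gaussian, and that its first moment which differs from that of $\normal(0,1)$ has order $\ell\ge3$.
In the same sense as above, the efficient sample complexity is $d^{\ell/2}+\eps^2d^{(\ell+1)/2}$ if $\ell$ is odd.
If $\ell$ is even, it is $d^{\ell/2}$ when this moment is larger than the Gaussian one, and $d^{\ell/2}+\eps^2d^{\ell/2+1}$ when it is smaller.
\end{theorem}

For instance, at constant $\eps$ a symmetric component with positive excess kurtosis takes $d^2$ samples, and one with negative excess kurtosis takes $d^3$.

\paragraph{Techniques}
We start from the work of Li \cite{Li17} on robust sparse estimation.
Li reweights the samples, and measures their moments only in the dual norm of a semidefinite relaxation, in which they concentrate long before they do in the usual norms.
He finds that corruption seems to make sparse mean estimation harder, while sparse PCA stays as hard as it was.
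We read these two problems as the cases $\ell=1$ and $\ell=2$ of a general pattern.
Our dual norm comes from the sum-of-squares relaxation of the unit sphere, and in this norm the moment tensor of order $\ell$ concentrates after $\Otilde(d^{\ell/2})$ samples.

For even $\ell$ and a positive signal, we follow Li's algorithm for sparse PCA.
We search at the same time for weights and for an ``explainer'' tensor of bounded size which accounts for the weighted moments.
An even Hermite polynomial is bounded below, so outliers cannot cancel the signal.
The explainer must therefore spend nearly its whole budget on $v$.

In the other cases outliers can cancel the signal, and we must catch them with a higher moment, as Li does for the sparse mean.
Write $\ell=r+q$, where $2r$ and $2q$ are the nearest even numbers below and above $\ell$.
By Cauchy--Schwarz, the effect of the outliers at order $\ell$ is at most the geometric mean of their effects at orders $2r$ and $2q$.
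Reweighting makes the first of these about $\eps$.
The second can be as large as $d^q/n$, since even a clean sample has this moment in the direction of one of its own points.
This would lead to $\eps d^q$ samples.
To reach $\eps^2d^q$, we separate the interaction of each point with itself from the interactions between distinct points.
We bound the latter by the norm of an $nd\times nd$ matrix, which is small once each of its blocks has been transposed.
In effect this replaces $d^q/n$ by its square root.

Both algorithms give a small constant error, which we then reduce by a local iteration.
For the lower bound when $\ell$ is odd, the adversary places an $\eps^\ell$-fraction of the points at distance $1/\eps$ along $v$, and uses the rest of its budget to repair the lower moments.

\subsection{Related Work}
The generative exponent was introduced in \cite{DPLB24}, which gives matching upper and lower bounds for clean single-index models.
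For clean NGCA, see \cite{DKS17,DH22}.
When only the labels are adversarial, \cite{WZDD24} learn single-index models from about $d^{\lceil k/2\rceil}$ samples, where $k\ge\ell$ is the information exponent, and \cite{DIKZ25} treat multi-index models.
For corrupted covariates and non-monotone links, the closest works are \cite{BR25,DB26,DCB26}, all with $\ell\le2$.

Convex programs over sample weights go back to \cite{DKKLMS16}, and were combined with relaxations for sparse PCA in \cite{Li17} and independently in \cite{DBS17}.
Robust estimation of higher moments from $d^{O(\ell)}$ samples is studied in \cite{DKS18,KS17}.
The closest tradeoff to ours is that of \cite{DHPT24}, who robustly estimate a covariance matrix in spectral norm from nearly $d+\eps^2d^2$ samples, almost matching a lower bound of \cite{MW21}.
This can be seen as the analogue for $\ell=2$ of our negative even case.
Their certificates use Schatten norms and graph matrices.

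Several of our tools are borrowed.
Applying Cauchy--Schwarz to an odd tensor and then changing the flattening is familiar from \cite{HSS15,GM15}.
Our spectral pruning step follows \cite{AJKSZ22}, and the proof of Theorem \ref{thm:small} follows the decoupling method of \cite{ALPT10}.
Our lower bounds apply the frameworks of \cite{FGRVX17,DKS17,DPLB24} to a new contamination.

\section{Definitions}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the spectral norm of a matrix.
We let $h_j$ be the $j$th Hermite polynomial, normalized to have unit second moment under $\normal(0,1)$.

\begin{definition}[$\eps$-corruption]
An $\eps$-corrupted sample of size $n$ is obtained by drawing $n$ independent points, called the \emph{clean} sample, and letting an adversary who sees all of them replace at most $\eps n$ by arbitrary points.
\end{definition}

\begin{definition}[Hidden direction model]
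Let $P$ be the law of a pair $(z,y)\in\R^2$ and let $v\in\R^d$ be a unit vector.
Then $P_v$ is the law of $(x,y)$, where $x=zv+\xi$ and $\xi\sim\normal(0,I-vv^T)$ is independent of $(z,y)$.
Let $\zeta_j(y)=\E[h_j(z)\mid y]$.
The \emph{generative exponent} $\ell$ is the least $j\ge1$ for which $\zeta_j$ is not almost surely zero.
We write $\zeta=\zeta_\ell$, and call $P$ \emph{positive} if $\ell$ is even and $\Pr[\zeta(y)>0]>0$.
\end{definition}

We assume that $\E z=0$, that $\E z^2=1$, and that $\|z\|_{L^t}\le K\sqrt t$ for all $t\ge1$.
We also assume $2\le\ell<\infty$, since for $\ell=1$ robust mean estimation applies directly.
Single-index models are those with $z\sim\normal(0,1)$.
They have $\E\zeta=0$, so they are positive exactly when $\ell$ is even.
NGCA is the case where $y$ is constant.
Throughout, we set
\[
r=\lceil\ell/2\rceil-1,\qquad q=\lfloor\ell/2\rfloor+1,\qquad
N_P(d,\eps)=\begin{cases}d^{\ell/2}&\text{if $P$ is positive,}\\ d^{\ell/2}+\eps^2d^q&\text{otherwise.}\end{cases}
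\]
Note that $r+q=\ell$ and $2r<\ell<2q$.

We regard $P$ as fixed.
Our algorithms use a function $f:\R\to[-1,1]$ with $\lambda:=\E[f(y)\zeta(y)]>0$, which must be nonnegative when $P$ is positive.
One may take $f=\mathbf 1[\zeta>0]$ in the positive case, and $f=\mathrm{sign}\,\zeta$ otherwise.
The constants $C,c$ may change from line to line.
In the upper bounds they depend only on $\ell$, $K$ and a lower bound on $\lambda$.
Likewise $L$ denotes a quantity of the form $C\log^Cd$.
All our convex programs can be solved to any inverse polynomial accuracy in polynomial time, which is more than the analysis needs, so we treat their solutions as exact.

\begin{theorem}[Efficient robust recovery]\label{thm:upper}
For every $P$ there are $\eps_0,C>0$ and a randomized polynomial time algorithm with the following guarantee.
Let $\eps\le\eps_0$ and $n\ge C\,N_P(d,\eps)\log^Cd$.
Given $\eps$ and an $\eps$-corrupted sample of size $n$ from $P_v$, it outputs $\widehat v$ such that, with probability at least $0.9$,
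\[
\min\left(\|\widehat v-v\|,\|\widehat v+v\|\right)\le C\left(\eps\sqrt{\log1/\eps}+\sqrt{d/n}\right).
\]
\end{theorem}

The lower bound holds even for an adversary who only mixes in independent outliers.
Recall that on a query $g$ with values in $[0,1]$ and mean $p$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max(1/n,\sqrt{p(1-p)/n})$ of $p$.

\begin{theorem}[Computational lower bound]\label{thm:lower}
For every $P$ there is $c>0$ such that the following holds.
Let $\eps\le1/2$, let $1\le D\le cd$, and let $n\le c\,N_P(d/D,\eps)$.
There is a law $P'=(1-\eps)P+\eps O$ such that, for $v$ uniform on the sphere and $Q=\normal(0,I)\otimes P'_y$:
\begin{enumerate}
\item If $g$ is a polynomial of degree at most $D$ in $x_1,\dots,x_n$, whose coefficients are square integrable functions of the labels, then
$|\E_v\E_{(P'_v)^n}g-\E_{Q^n}g|\le0.1\sqrt{\mathrm{Var}_{Q^n}g}$.
\item Suppose that $\chi^2(P\,\|\,\normal(0,1)\otimes P_y)<\infty$.
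For any algorithm making at most $e^D/10$ queries to $\mathrm{VSTAT}(n)$ for $P'_v$, with probability $0.9$ the oracle may answer every query with its mean under $Q$, which does not depend on $v$.
\end{enumerate}
\end{theorem}

Taking $D=\log^2d$, the two theorems match up to logarithmic factors.

\section{Preliminaries}

\subsection{Hermite tensors}
Let $H_j(x)=(j!)^{-1/2}\,\E_G(x+\mathrm iG)^{\otimes j}$, where $G\sim\normal(0,I)$, and let $\Phi_j(x)=(H_0(x),\dots,H_j(x))$.
We view $\Phi_j(x)$ as a vector in the direct sum of the spaces of symmetric tensors, which has dimension $O(d^j)$.
Its second moment matrix under $\normal(0,I)$ is the identity.

\begin{fact}\label{fact:hermite}
Let $(x,y)\sim P_v$.
\begin{enumerate}
\item For all $j$ and all unit $u$, we have $\ip{H_j(x),u^{\otimes j}}=h_j(\ip{x,u})$ and $\E[H_j(x)\mid y]=\zeta_j(y)v^{\otimes j}$.
\item $\E\,\Phi_r(x)\Phi_r(x)^T=I$.
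\item For $j\le\ell$ and $t\ge2$, we have $\|\ip{\Phi_j(x),a}\|_{L^t}\le Ct^{j/2}\|a\|$ for all $a$.
Hence $\E\,\Phi_j\Phi_j^T\preceq CI$, and $\|\Phi_j(x)\|$ has $L^t$ norm at most $C(td)^{j/2}$.
\item Every point with $\|x\|^2\le2d$ has $\|H_q(x)\|^2\le Cd^q$.
\end{enumerate}
\end{fact}
\begin{proof}
The first item is standard, and the last follows from the definition of $H_q$.
The second holds because $x$ has Gaussian moments up to order $\ell-1\ge2r$.
For the third, write $\ip{\Phi_j(x),a}=\sum_kh_k(z)p_k(\xi)$ with $\deg p_k\le j-k$ and $\sum_k\E p_k^2\le\|a\|^2$.
Then use independence, the moment bound on $z$, and Gaussian hypercontractivity.
\end{proof}

Taking $t$ of order $\log d$, the maximum of polynomially many such variables costs only a factor of $L$.
We will use this without comment.

\subsection{Concentration inequalities}
Below, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

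\begin{fact}[\cite{Tro16}]\label{fact:matrix}
For fixed symmetric $m\times m$ matrices $A_i$, and for independent random PSD $m\times m$ matrices $W_i$,
\begin{align}
\E\Big\|\sum\sigma_iA_i\Big\|&\le C\sqrt{\log2m}\,\Big\|\sum A_i^2\Big\|^{1/2},\label{eq:khin}\\
\E\Big\|\sum W_i\Big\|&\le2\Big\|\sum\E W_i\Big\|+C\log(2m)\,\E\max_i\|W_i\|.\label{eq:ros}
\end{align}
\end{fact}

\begin{fact}[{\cite[Theorem 4.6.1]{Ver18}}]\label{fact:sv}
Let $X$ be an $s\times d$ matrix whose rows are independent, centered, isotropic and $O(1)$-sub-Gaussian.
With probability $1-2e^{-t^2}$, every unit vector $a$ satisfies $\big|\|Xa\|-\sqrt s\big|\le C(\sqrt d+t)$.
\end{fact}

\begin{fact}[Chaining with Bernstein's inequality, see \cite{Dir15}]\label{fact:chain}
Let $g_\theta$ be functions indexed by a subset of a ball of constant radius in $\R^{2d}$, with sub-exponential norms $\|g_\theta\|_{\psi_1}\le C$ and $\|g_\theta-g_{\theta'}\|_{\psi_1}\le C\|\theta-\theta'\|$.
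For $n\ge d$ independent samples $X_i$, we have $\E\sup_\theta|\frac1n\sum_ig_\theta(X_i)-\E g_\theta|\le C\sqrt{d/n}$.
\end{fact}

We also use the following decoupling identity, in which $J$ is a uniformly random subset of $[n]$:
\begin{equation}\label{eq:dec}
\sum_{i\ne j}X_{ij}=4\,\E_J\sum_{i\notin J,\ j\in J}X_{ij}.
\end{equation}

\subsection{The set $S_{n,\eps}$}
Let $S_{n,\eps}=\{w\in[0,1/n]^n:\sum_iw_i\ge1-\eps\}$.
We identify a vector of weights with the measure that it places on the sample.
Let $w^\circ$ be the uniform measure on the clean sample.
If $w\in S_{n,\eta}$ weights an $\eps$-corrupted sample, then
\begin{equation}\label{eq:split}
w=w^\circ+w^+-w^-.
\end{equation}
Here $w^+$ is the restriction of $w$ to the outliers.
The measure $w^-$ gives the $i$th clean point weight $1/n$ if it was replaced, and $1/n-w_i$ otherwise.
Both have weights in $[0,1/n]$, and their total masses are at most $\eps$ and $\eps+\eta$ respectively.
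For real weights $b$ on any points $x_i$, we write
\[
\Gamma_j(b)=\sum_ib_i\,\Phi_j(x_i)\Phi_j(x_i)^T.
\]

\section{Concentration for moment tensors via dual norms}\label{sec:dual}

Let $\X$ be the set of linear functionals $\pE$ on polynomials of degree at most $2\ell$ in $u\in\R^d$ such that $\pE1=1$, $\pE p^2\ge0$ whenever $\deg p\le\ell$, and $\pE p=0$ whenever $p$ vanishes on the unit sphere.
These are the usual pseudo-expectations, and optimizing over them is a semidefinite program of size $d^{O(\ell)}$.
Evaluation at any unit vector belongs to $\X$.

\begin{definition}
For a polynomial $F(u)$ of degree at most $2\ell$, let $\dn F=\sup_{\pE\in\X}|\pE F|$.
\end{definition}

We identify polynomials which agree on the sphere, and abbreviate $t_i=\ip{x_i,u}$.
If $a,a'$ are vectors of polynomials of degree at most $\ell$ and $M$ is a symmetric matrix, then positivity of $\pE$ gives
\begin{equation}\label{eq:cs}
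(\pE\ip{a,a'})^2\le\pE\|a\|^2\cdot\pE\|a'\|^2,\qquad|\pE\,a^TMa|\le\|M\|\,\pE\|a\|^2.
\end{equation}

\begin{lemma}\label{lem:flat}
Let $j\le\ell$ and let $p$ be a fixed univariate polynomial of degree at most $2j$.
For all points $x_i$ and all real $b_i$, we have $\dn{\sum_ib_ip(t_i)}\le C_p\|\Gamma_j(b)\|$.
\end{lemma}
\begin{proof}
Every such $p$ is a linear combination of squares, so suppose that $p=(\sum_{k\le j}c_kh_k)^2$.
Then $\sum_ib_ip(t_i)=a^T\Gamma_j(b)a$ for $a=(c_ku^{\otimes k})_{k\le j}$, and $\|a\|^2=\sum c_k^2$.
Now apply \eqref{eq:cs}.
\end{proof}

In the rest of this section, $(x_i,y_i)_{i\le n}$ is a clean sample from $P_v$, and $d^{\ell/2}\le n\le d^{\ell+1}$.

\subsection{Concentration of the whole sample}

\begin{lemma}\label{lem:gamma}
For $j\le\ell$ we have $\E\|\Gamma_j(w^\circ)\|\le C+Ld^j/n$.
For $j\le\ell/2$ we have $\E\|\Gamma_j(\sigma)\|\le L\sqrt{nd^j}$.
Moreover, $\E\|\Gamma_r(w^\circ)-I\|\le L\sqrt{d^r/n}$.
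\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:ros} and Fact \ref{fact:hermite}.
The second follows from \eqref{eq:khin}, the first bound and Cauchy--Schwarz, since the sum of the squares of the matrices $\Phi_j(x_i)\Phi_j(x_i)^T$ has norm at most $n\|\Gamma_j(w^\circ)\|\max_i\|\Phi_j(x_i)\|^2$.
The third follows from the second by symmetrization.
\end{proof}

\begin{theorem}\label{thm:clean}
For every fixed polynomial $p$ of degree at most $\ell$,
\[
\E\dn{\frac1n\sum_if(y_i)p(t_i)-\E\big[f(y)p(\ip{x,u})\big]}\le L\sqrt{d^{\ell/2}/n}.
\]
\end{theorem}
\begin{proof}
By symmetrization and the contraction principle, it suffices to show that $\E\dn{\sum\sigma_ip(t_i)}\le L\sqrt{nd^{\ell/2}}$.
If $\deg p\le2\lfloor\ell/2\rfloor$, this follows from Lemmas \ref{lem:flat} and \ref{lem:gamma}.
By linearity, it remains to treat $\ell=2r+1$ and $p(t)=t\,h_r(t)^2$.
In this case the sum equals $\ip{u,\sum\sigma_ih_r(t_i)^2x_i}$.
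Let $\Pi_i=H_r(x_i)H_r(x_i)^T$.
By \eqref{eq:cs} and Lemma \ref{lem:flat},
\begin{align*}
\Big(\pE\sum_i\sigma_ip(t_i)\Big)^2&\le\pE\sum_{i,j}\sigma_i\sigma_j\ip{x_i,x_j}h_r(t_i)^2h_r(t_j)^2\\
&\le Cn\|\Gamma_{2r}(w^\circ)\|\max_i\|x_i\|^2+\|W\|,\qquad
W=\sum_{i\ne j}\sigma_i\sigma_j\ip{x_i,x_j}\,\Pi_i\otimes\Pi_j.
\end{align*}
The square root of the first term has expectation at most $L\sqrt{nd+d^\ell}\le L\sqrt{nd^{\ell/2}}$.

To bound $W$, condition on the points, and let $\rho=\max_{i\ne j}|\ip{x_i,x_j}|$ and $V=\|\sum\Pi_i^2\|$.
By \eqref{eq:dec} we may fix $J$ and consider $\sum_{i\notin J}\sigma_i\Pi_i\otimes Y_i$, where $Y_i=\sum_{j\in J}\sigma_j\ip{x_i,x_j}\Pi_j$.
Applying \eqref{eq:khin} to the signs outside $J$ bounds its expected norm by $L\sqrt V\,\E_\sigma\max_i\|Y_i\|$.
Applying it to the block diagonal matrix with blocks $Y_i$ gives $\E_\sigma\max_i\|Y_i\|\le L\rho\sqrt V$.
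Hence
\[
\E_\sigma\|W\|\le L\rho V\le L\,\rho\max_i\|H_r(x_i)\|^2\cdot n\|\Gamma_r(w^\circ)\|.
\]
We have $\E[\rho\max_i\|H_r(x_i)\|^2]\le Ld^{r+1/2}$ and $\E\|\Gamma_r(w^\circ)\|\le L$.
By Cauchy--Schwarz, $\E\sqrt{\|W\|}\le L\sqrt{nd^{\ell/2}}$.
\end{proof}

\subsection{Concentration for small weights and for pairs}
We need two more bounds, which we prove in Appendix \ref{app:proofs}.
The first controls the measures $w^-$.

\begin{theorem}\label{thm:small}
Let $j\le\ell$ and $\eps\le1/2$.
With probability $0.999-O(1/n)$, every $b\in[0,1/n]^n$ with $\sum b_i\le\eps$ satisfies
$\|\Gamma_j(b)\|\le C\eps\log^j(1/\eps)+Ld^j/n$.
\end{theorem}

The second concerns the interactions between distinct points.

\begin{definition}[Pair matrix]
Given points $x_i$, let $M_i$ be the flattening of $H_q(x_i)$ into a $d^{q-1}\times d$ matrix.
Their \emph{pair matrix} $B$ is the symmetric matrix with $d\times d$ blocks $B_{ii}=0$ and $B_{ij}=M_j^TM_i$ for $i\ne j$.
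\end{definition}

The order of the factors matters: the Gram matrix would have blocks $M_i^TM_j$.
The two choices give the same value of $u^TB_{ij}u$, but the next bound relies on ours.

\begin{theorem}\label{thm:pair}
The pair matrix of the clean sample satisfies $\E\|B\|\le Cn+L\sqrt{nd^q}$.
\end{theorem}

\section{A robust algorithm for models which are not positive}\label{sec:general}

In this section and the next, we find a tensor which is close to $v^{\otimes\ell}$.
In both we assume that $d$ is larger than a constant, that $1/d\le\eps\le c$, and that $N_P(d,\eps)\le n\le d^{\ell+1}$.
We let
\[
\tau=C\eps\log^\ell(1/\eps)+L\sqrt{N_P(d,\eps)/n}.
\]

\begin{theorem}\label{thm:general}
Suppose that $P$ is not positive.
With probability $0.97$, \textsc{PruneAndReweight} outputs a tensor $A$ with $\|A\|\le1$ and $\ip{A,v^{\otimes\ell}}\ge1-C(\tau+\sqrt\tau)$.
\end{theorem}

\subsection{Additional preliminaries}
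For weights $b$ on labeled points, let $F(b)=\sum_ib_if(y_i)h_r(t_i)h_q(t_i)$, which is a polynomial in $u$.
Since $r\ne q$, the product $h_rh_q$ equals $\binom\ell r^{1/2}h_\ell$ plus a combination of $h_1,\dots,h_{\ell-1}$.
By Fact \ref{fact:hermite}, the expectation of $F(w^\circ)$ is therefore $\lambda'\ip{u,v}^\ell$, where $\lambda'=\binom\ell r^{1/2}\lambda$.

We condition on the clean sample satisfying
\begin{align}
&d/2\le\|x_i\|^2\le2d\ \text{ for all } i,\qquad\|B\|\le\Lambda:=Cn+L\sqrt{nd^q},\label{eq:c1}\\
&\|\Gamma_r(w^\circ)-I\|\le\delta:=L\sqrt{d^r/n},\qquad\|\Gamma_{r+1}(w^\circ)\|\le\Lambda':=C+Ld^{r+1}/n,\label{eq:c2}\\
&\dn{F(w^\circ)-\lambda'\ip{u,v}^\ell}\le\tau,\label{eq:c3}
\end{align}
as well as the conclusion of Theorem \ref{thm:small} for $j=r$ and total mass $502\eps$.
The bounds on $\|x_i\|$ fail with probability at most $2ne^{-cd}$.
By Section \ref{sec:dual} and Markov's inequality, all of these events hold together with probability $0.98$.

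\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Function{PruneAndReweight}{$(x_i,y_i)_{i\le n},\eps$}
\State Let $T=\{i:d/2\le\|x_i\|^2\le2d\}$. Write $B_T$ for the pair matrix of the points in $T$.
\While{$\|B_T\|>2\Lambda$}
\State Let $g=(g_i)_{i\in T}$ be a unit eigenvector of $B_T$ with eigenvalue $\pm\|B_T\|$, where $g_i\in\R^d$.
\State Remove one index from $T$, choosing $i$ with probability $\|g_i\|^2$.
\EndWhile
\State Find $w\in S_{n,501\eps}$ supported on $T$ with $\|\Gamma_r(w)\|\le1+\delta$ and $\|\Gamma_{r+1}(w)\|\le\Lambda'$.
\State Find $\pE\in\X$ maximizing $\pE F(w)$, and {\bf return} $A=\pE u^{\otimes\ell}$.
\EndFunction
\end{algorithmic}
\caption{Finding the signal when outliers could cancel it}
\end{algorithm}

\begin{lemma}\label{lem:prune}
With probability $0.99$ the loop removes at most $500\eps n$ points, and in that case the convex program for $w$ is feasible.
\end{lemma}
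\begin{proof}
Consider one iteration, with eigenvalue $\theta$.
Split $g$ into its parts $g_{\rm good}$ on the uncorrupted points and $g_{\rm bad}$ on the outliers.
The block of $B_T$ on the uncorrupted points is a principal submatrix of the clean pair matrix.
So the eigenvector equation on these rows gives
$|\theta|\,\|g_{\rm good}\|\le\Lambda\|g_{\rm good}\|+|\theta|\,\|g_{\rm bad}\|$.
Since $|\theta|>2\Lambda$, we get $\|g_{\rm good}\|\le2\|g_{\rm bad}\|$, and an outlier is removed with probability at least $1/5$.
The expected number of iterations is thus at most $5\eps n$, and Markov's inequality gives the first claim.
For the second, put weight $1/n$ on each surviving uncorrupted point and use \eqref{eq:c2}.
\end{proof}

\subsection{Bounding the influence of the outliers}
The following deterministic inequality is the main step.

\begin{proposition}\label{prop:main}
Consider labeled points with $d/2\le\|x_i\|^2\le2d$ and pair matrix $B$, and weights $b_i\in[0,1/n]$. Then
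\[
\big(\dn{F(b)}\big)^2\le\frac Cn\Big(d^{q-1}\|\Gamma_{r+1}(b)\|+\|B\|\,\|\Gamma_r(b)\|\Big).
\]
\end{proposition}
\begin{proof}
Let $a_i=b_if(y_i)h_r(t_i)$.
Since $h_q(t_i)=\ip{M_iu,u^{\otimes(q-1)}}$, we have $F(b)=\ip{\sum a_iM_iu,u^{\otimes(q-1)}}$.
So for any $\pE\in\X$, by \eqref{eq:cs},
\[
(\pE F(b))^2\le\pE\sum_ia_i^2\|M_iu\|^2+\pE\sum_{i\ne j}a_ia_j\ip{M_iu,M_ju}.
\]
The second sum is $\sum_{i\ne j}(a_iu)^TB_{ij}(a_ju)$, which is the quadratic form of $B$ at the vector $(a_iu)_i$.
By \eqref{eq:cs}, the bound $b_i^2f(y_i)^2\le b_i/n$, and Lemma \ref{lem:flat}, it contributes at most
\[
\|B\|\,\pE\sum_ia_i^2\le\frac{\|B\|}n\,\pE\sum_ib_ih_r(t_i)^2\le\frac Cn\|B\|\,\|\Gamma_r(b)\|.
\]

For the first sum, note that $M_i^TM_i$ commutes with every orthogonal map which fixes $x_i$.
It therefore has $x_i$ as an eigenvector, and is a multiple of the identity on the orthogonal complement.
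Its trace is $\|H_q(x_i)\|^2\le Cd^q$, so these two eigenvalues are at most $Cd^q$ and $Cd^{q-1}$ respectively.
As $\|x_i\|^2\ge d/2$, this gives $M_i^TM_i\preceq Cd^{q-1}(I+x_ix_i^T)$.
Hence the first sum contributes at most
\[
\frac{Cd^{q-1}}n\,\pE\sum_ib_ih_r(t_i)^2(1+t_i^2)\le\frac{Cd^{q-1}}n\|\Gamma_{r+1}(b)\|,
\]
again by Lemma \ref{lem:flat}.
\end{proof}

\subsection{Putting it all together}
\begin{proof}[Proof of Theorem \ref{thm:general}]
Suppose that the event of Lemma \ref{lem:prune} holds, and decompose $w$ as in \eqref{eq:split}.
Theorem \ref{thm:small} bounds $\Gamma_r(w^-)$.
By \eqref{eq:c2} and the choice of $w$,
\[
0\preceq\Gamma_r(w^+)=\Gamma_r(w)-\Gamma_r(w^\circ)+\Gamma_r(w^-)\preceq2\delta I+\Gamma_r(w^-).
\]
Therefore $\|\Gamma_r(w^\pm)\|\le C\eps\log^r(1/\eps)+L\sqrt{d^r/n}$.
Since $w^+\le w$ and $w^-\le w^\circ$, we also have $\|\Gamma_{r+1}(w^\pm)\|\le\Lambda'$.
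Now apply Proposition \ref{prop:main} to $w^+$ on the points of $T$, and to $w^-$ on the clean sample.
Both pair matrices have norm at most $2\Lambda$, so
\[
\big(\dn{F(w^\pm)}\big)^2\le\frac{Cd^{q-1}}n+\frac{Ld^\ell}{n^2}+\left(C+L\sqrt{\frac{d^q}n}\right)\left(C\eps\log^r\frac1\eps+L\sqrt{\frac{d^r}n}\right)\le\tau.
\]
The last step uses $r+q=\ell$, $\max(r,q-1)\le\ell/2$, $\log(1/\eps)\le\log d$ and $n\ge N_P(d,\eps)=d^{\ell/2}+\eps^2d^q$.

Together with \eqref{eq:c3}, this gives $\dn{F(w)-\lambda'\ip{u,v}^\ell}\le\tau+2\sqrt\tau$.
Comparing the maximizer $\pE$ with evaluation at $v$, we obtain
$\lambda'\ip{A,v^{\otimes\ell}}=\lambda'\pE\ip{u,v}^\ell\ge\lambda'-2\tau-4\sqrt\tau$.
Finally, $\|A\|^2\le\pE\|u^{\otimes\ell}\|^2=1$.
\end{proof}

\section{A robust algorithm for positive models}\label{sec:positive}

Now let $P$ be positive, so that $0\le f\le1$, and let $F(b)=\sum_ib_if(y_i)h_\ell(t_i)$.
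With only $\Otilde(d^{\ell/2})$ samples and constant $\eps$, Proposition \ref{prop:main} no longer helps, and the outliers may create a large false signal.
As in the sparse PCA algorithm of \cite{Li17}, we deal with this by asking that the weighted moments be explained by a tensor which is no larger than the true one.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Function{Explain}{$(x_i,y_i)_{i\le n},\eps$}
\State Minimize $\dn{F(w)-\lambda\ip{A,u^{\otimes\ell}}}$ over $w\in S_{n,\eps}$ and tensors $A$ with $\|A\|\le1$.
\State {\bf return} $A$.
\EndFunction
\end{algorithmic}
\caption{Finding a positive signal}
\end{algorithm}

The objective is convex in $(w,A)$, and optimizing over $\X$ gives its value and a subgradient.
So the algorithm runs in polynomial time.

\begin{theorem}\label{thm:positive}
Suppose that $P$ is positive.
With probability $0.97$, \textsc{Explain} outputs a tensor $A$ with $\|A\|\le1$ and $\ip{A,v^{\otimes\ell}}\ge1-C\tau$.
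\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:clean} to $w^\circ$, and apply Theorem \ref{thm:small} and Lemma \ref{lem:flat} with $j=\ell/2$ to $w^-$.
By \eqref{eq:split}, with probability $0.97$ every $w\in S_{n,\eps}$ satisfies
\begin{equation}\label{eq:explain}
\dn{F(w)-\lambda\ip{u,v}^\ell-F(w^+)}\le\tau.
\end{equation}
If we put weight $1/n$ on the uncorrupted points and take $A=v^{\otimes\ell}$, then $w^+=0$.
So the optimal value is at most $\tau$.

Let $(w,A)$ be optimal.
Evaluating both the objective and \eqref{eq:explain} at $u=v$ gives
\[
\lambda\ip{A,v^{\otimes\ell}}\ge\lambda-2\tau+\sum_iw_i^+f(y_i)h_\ell(\ip{x_i,v}).
\]
Since $\ell$ is even, $h_\ell\ge-C$ everywhere.
Since $0\le f\le1$, the last sum is at least $-C\eps$, wherever the outliers are.
\end{proof}

\section{From a warm start to the final estimate}\label{sec:local}

It remains to reduce a small constant error to the one in Theorem \ref{thm:upper}.
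Let $\psi$ be the product of $h_{\ell-1}$ with a smooth, even, compactly supported cutoff, and let
\[
\kappa=\E\big[f(y)(z\psi(z)-\psi'(z))\big].
\]
Since $th_{\ell-1}(t)-h_{\ell-1}'(t)=\sqrt\ell\,h_\ell(t)$, a wide enough cutoff gives $\kappa\ge\lambda/2$.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Function{Refine}{$(x_i,y_i)_{i\le n},\eps,u$}
\State Find $w\in S_{n,\eps}$ minimizing $\|\sum w_ix_ix_i^T\|$.
\For{$\lceil\log_2n\rceil$ rounds}
\State Let $\widehat m(u)=\sum w_if(y_i)\psi(\ip{x_i,u})x_i$.
\State Replace $u$ by $u+\kappa^{-1}(I-uu^T)\widehat m(u)$, rescaled to unit length.
\EndFor
\State {\bf return} $u$.
\EndFunction
\end{algorithmic}
\caption{Local refinement}
\end{algorithm}

\begin{theorem}\label{thm:refine}
Let $\Delta=\eps\sqrt{\log1/\eps}+\sqrt{d/n}$, and suppose that $\eps,\Delta\le c$.
With probability $0.99$, \textsc{Refine} started at any unit vector within distance $c$ of $v$ ends within distance $C\Delta$ of $v$.
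\end{theorem}
\begin{proof}
Let $m(u)=\E[f(y)\psi(\ip{x,u})x]$.
We first show that $\|\widehat m(u)-m(u)\|\le C\Delta$ for all unit $u$.
Decompose $w$ as in \eqref{eq:split}.
The part coming from $w^\circ$ is within $C\sqrt{d/n}$ of $m(u)$, by Fact \ref{fact:chain} applied to the functions $f(y)\psi(\ip{x,u})\ip{x,a}$ with $u,a$ unit vectors.

Write $\Sigma(b)=\sum b_ix_ix_i^T$.
Fact \ref{fact:sv} gives $\|\Sigma(w^\circ)-I\|\le C\sqrt{d/n}$, and so $\|\Sigma(w)\|\le1+C\sqrt{d/n}$ by optimality.
The same fact and a union bound over sets of $\lceil2\eps n\rceil$ points give $\|\Sigma(w^-)\|\le C(\eps\log(1/\eps)+\sqrt{d/n})$.
By \eqref{eq:split}, $\Sigma(w^+)$ obeys the same bound.
Since $f\psi$ is bounded, Cauchy--Schwarz shows that $w^\pm$ contribute at most $C\sqrt{\eps\|\Sigma(w^\pm)\|}\le C\Delta$, as claimed.

Next let $\alpha=\ip{u,v}$ and $t=\ip{x,u}$.
Gaussian integration by parts in $\xi$ gives
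$m(u)=\E[f(y)z\psi(t)]\,v+\E[f(y)\psi'(t)]\,(u-\alpha v)$.
Hence
\[
(I-uu^T)m(u)=\kappa(u)(v-\alpha u),\qquad\kappa(u)=\E\big[f(y)(z\psi(t)-\alpha\psi'(t))\big].
\]
Let $e=\|u-v\|$.
Then $1-\alpha=e^2/2$ and $\|v-\alpha u\|\le e$.
Also $|\kappa(u)-\kappa|\le Ce$, because $\psi$ and $\psi'$ are bounded and Lipschitz and $\E(t-z)^2=e^2$.
So the vector
\[
u+\kappa^{-1}(I-uu^T)m(u)-v=(1-\alpha)u+\Big(\frac{\kappa(u)}\kappa-1\Big)(v-\alpha u)
\]
has norm at most $Ce^2$.
Rescaling at most doubles the distance to $v$.
Thus one round replaces $e$ by at most $Ce^2+C\Delta$, which is at most $e/2+C\Delta$ while $e$ is below a small constant.
The theorem follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By appending independent Gaussian coordinates, we may assume that $d$ is larger than any given constant.
Choose $n_0=\lceil C N_P(d,\eps)\log^Cd\rceil\le d^{\ell+1}$ of the points uniformly at random.
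With probability $0.99$ they form an $\eps'$-corrupted sample for $\eps'=\max(100\eps,1/d)$, and $N_P(d,\eps')=O(N_P(d,\eps))$.
Run \textsc{Explain} or \textsc{PruneAndReweight} on them.
For any constant $\gamma>0$, suitable choices of $\eps_0$ and $C$ in Theorems \ref{thm:general} and \ref{thm:positive} give $\|A\|\le1$ and $\ip{A,v^{\otimes\ell}}\ge1-\gamma$.
Then $\|A-v^{\otimes\ell}\|\le\sqrt{2\gamma}$.

Let $u$ be a top left singular vector of the $d\times d^{\ell-1}$ flattening of $A$, with its sign chosen to maximize $\ip{A,u^{\otimes\ell}}$.
The top singular value is at least $1-\gamma$, so $u$ is within $O(\sqrt\gamma)$ of $v$ or $-v$.
If $\ell$ is odd it is close to $v$, by the choice of sign.
If $\ell$ is even we may replace $(v,z)$ by $(-v,-z)$, which changes neither the data nor $\kappa$.
Now run \textsc{Refine} from $u$ on the whole sample, and apply Theorem \ref{thm:refine}.
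\end{proof}

\appendix

\section{Omitted Proofs from Section \ref{sec:dual}}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Let $\phi_i=\Phi_j(x_i)$ and $\phi(a)=\sum a_i\phi_i$.
With probability $0.999$ we have $V:=\max_i\|\phi_i\|^2\le Ld^j$.
For $s\le n$ a power of two, let $\mathcal V_s$ be the set of vectors in $\{0,\pm1\}^n$ with at most $s$ nonzero entries, and let $\theta_s=C\log^{j/2}(en/s)$.
Call an index $i$ outside the support of $a\in\mathcal V_s$ \emph{exceptional} for $a$ if $|\ip{\phi_i,\phi(a)}|>\theta_s\|\phi(a)\|$.
Given $\phi(a)$ these events are independent, and by Fact \ref{fact:hermite} each has probability at most $(s/en)^8$.
So the probability that some $a\in\mathcal V_s$ has more than $s/2$ exceptional indices is at most
\[
(2en/s)^s\,(en/s)^s\,(s/en)^{4s}\le(s/en)^s.
\]
These bounds sum to $O(1/n)$, and we assume that none of these events occurs.

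Let $m_s=\max_{a\in\mathcal V_s}\|\phi(a)\|$.
Let $Q_s$ be the maximum of $|\ip{\phi(a),\phi(a')}|$ over $a,a'\in\mathcal V_s$ with disjoint supports, and let $Q_{1/2}=0$.
Given such a pair, delete from $a$ the indices which are not exceptional for $a'$.
Then delete from $a'$ the indices which are not exceptional for what remains of $a$.
Each step changes the inner product by at most $s\theta_sm_s$, and leaves at most $s/2$ indices.
Hence $Q_s\le Q_{s/2}+2s\theta_sm_s$, and summing gives $Q_s\le Cs\theta_sm_s$.
By \eqref{eq:dec} we have $m_s^2\le sV+4Q_s$, so $m_s\le\sqrt{sV}+Cs\theta_s$.

For any unit vector $g$, the $s$th largest of the numbers $|\ip{\phi_i,g}|$ is at most $m_s/s$.
Its square is therefore at most $C(V/s+\log^j(en/s))$, and by rounding $s$ down this holds for every $s\le n$.
Summing over $s\le\lceil\eps n\rceil$ and dividing by $n$ bounds $g^T\Gamma_j(b)g$ as claimed.
\end{proof}

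\begin{proof}[Proof of Theorem \ref{thm:pair}]
Let $Z_i$ be the $d^{q+1}\times d$ matrix of the map $a\mapsto H_q(x_i)\otimes a$.
Let $U$ be the orthogonal map which swaps the last two modes of a tensor of order $q+1$.
Then $\ip{Z_ia,UZ_ja'}=\ip{M_ia',M_ja}$, so $B_{ij}=Z_i^TUZ_j$.
Also $Z_i^TZ_i=\|H_q(x_i)\|^2I$, and
\[
\E Z_iZ_i^T=\E[H_q(x)H_q(x)^T]\otimes I\preceq CI.
\]

By \eqref{eq:dec}, it suffices to fix $J$ and bound the submatrix $B'$ with block rows outside $J$ and block columns in $J$.
Let $G$ be the matrix with block columns $UZ_j$ for $j\in J$.
The $i$th block row of $B'$ is $Z_i^TG$, so $\|B'\|^2=\|\sum_{i\notin J}G^TZ_iZ_i^TG\|$.
Conditioning on $G$ and applying \eqref{eq:ros},
\[
\E\|B'\|^2\le Cn\,\E\|G\|^2+L\,\E\max_{i\notin J}\|Z_i^TG\|^2.
\]
By Lemma \ref{lem:gamma}, $\E\|G\|^2\le n\,\E\|\Gamma_q(w^\circ)\|\le Cn+Ld^q$.

The maximum is the norm of $\sum_{j\in J}W_j$, where $W_j$ is block diagonal with blocks $B_{ij}B_{ij}^T$ for $i\notin J$.
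Given the points outside $J$, the $W_j$ are independent, and the mean of $B_{ij}B_{ij}^T$ is at most $CZ_i^TZ_i$.
So a second application of \eqref{eq:ros} gives
\[
\E\max_{i\notin J}\|Z_i^TG\|^2\le Lnd^q+L\,\E\max_{i\ne j}\|B_{ij}\|^2.
\]
The $(a,b)$ entry of $B_{ij}$ is $\ip{H_q(x_i),(M_je_a)\otimes e_b}$.
Given $x_j$, its $L^t$ norm is at most $Ct^{q/2}\|M_je_a\|$ by Fact \ref{fact:hermite}.
Since $\sum_{a,b}\|M_je_a\|^2=d\|H_q(x_j)\|^2$, bounding the spectral norm by the Frobenius norm gives $\E\max_{i\ne j}\|B_{ij}\|^2\le Ld^{q+1}\le Lnd^q$.
Altogether $\E\|B'\|^2\le Cn^2+Lnd^q$.
\end{proof}

\section{Single-index models with an unknown link}\label{app:unknown}

For a half-line $J\subset\R$, let $\lambda(J)=\E[\mathbf 1_J(y)\zeta(y)]$, and let $\lambda^*=\sup_J\lambda(J)$.
In a single-index model $\lambda(\R\setminus J)=-\lambda(J)$ and $\zeta\ne0$, so $\lambda^*=\sup_J|\lambda(J)|\in(0,1]$.

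\begin{proposition}
For single-index models, Theorem \ref{thm:upper} holds for an algorithm which is told only $\eps$, $\ell$ and a positive lower bound on $\lambda^*$.
\end{proposition}
\begin{proof}
Let $\eta>0$ be a small constant, and fix $J^*$ with $\lambda(J^*)\ge\lambda^*-\eta$.
Half-lines label the sample in only $O(n)$ ways.
Compute the warm start with $f=\mathbf 1_J$ for each of them, and with each multiple of $\eta$ in $(0,1]$ in place of $\lambda$.
An error of $\eta$ in $\lambda$ adds only $O(\eta)$ to the bound in Theorem \ref{thm:positive}.
One of these runs coincides with a run for $J^*$, so one candidate $u$ has $\ip{u,v}^\ell\ge1-O(\eta)$.

Let $g(t)=(t\psi(t)-\psi'(t))/\sqrt\ell$, with a cutoff so wide that $g$ is within $\eta$ of $h_\ell$ in $L^2(\normal(0,1))$.
Since $\ip{x,u}$ is standard Gaussian, $\E[\mathbf 1_J(y)g(\ip{x,u})]$ is within $\eta$ of $\lambda(J)\ip{u,v}^\ell$.
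Our applications of Fact \ref{fact:chain} can be made uniform over $J$ at the cost of a constant factor: symmetrize, sort the points by label, and use L\'evy's maximal inequality.
As $g$ is bounded and Lipschitz, the average of $\mathbf 1_J(y)g(\ip{x,u})$ over the corrupted sample is then within $2\eta$ of $\lambda(J)\ip{u,v}^\ell$ for all $J$ and all unit $u$, once $\eps$ and $d/n$ are small.

Choose the half-line and the candidate which maximize this average.
Then $\lambda(J)\ip{u,v}^\ell\ge\lambda^*-O(\eta)$.
After replacing $(v,z)$ by $(-v,-z)$ if necessary, we have $\|u-v\|=O(\sqrt\eta)$ and $\lambda(J)\ge\lambda^*-O(\eta)$, and the average estimates $\kappa/\sqrt\ell$ for $f=\mathbf 1_J$ to within $O(\eta)$.
Running \textsc{Refine} with this estimate adds $O(\eta)e$ to the recursion in the proof of Theorem \ref{thm:refine}, which does not affect its conclusion.
\end{proof}

\section{Computational Barriers for robust recovery}

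We now prove Theorem \ref{thm:lower}.
Here constants may depend on $P$.
Let $\lambda_j^2=\E\zeta_j(y)^2$, and define $\zeta'_j$ and $\lambda'_j$ in the same way for any other law $P'$.
The formula $h_j(z)=(j!)^{-1/2}\E_G(z+\mathrm iG)^j$ and the moment bound on $z$ give $\lambda_j\le C^j$.
By Parseval's identity, $\sum_{j\ge1}\lambda_j^2=\chi^2(P\,\|\,\normal(0,1)\otimes P_y)$.

\subsection{The contamination}

\begin{lemma}\label{lem:hide}
Suppose that $P$ is not positive.
Let $m=2q$, and define $R$ by $R^{m-\ell}=C_1/\eps$ for a large constant $C_1$.
There is $P'=(1-\eps)P+\eps O$ such that $\lambda'_j=0$ for $1\le j<m$, and
\[
\lambda_j'^2\le C\big(\lambda_j^2+\beta_j^2+R^{2(j-\ell)}/j!\big)\quad\text{for } j\ge m,\qquad\text{where }\textstyle\sum_j\beta_j^2\le1.
\]
\end{lemma}
\begin{proof}
Let $\nu=\normal(R,1)$ if $\ell$ is odd, and $\nu=\frac12\normal(R,1)+\frac12\normal(-R,1)$ if $\ell$ is even.
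Then $\nu_j:=\E_\nu h_j$ equals $R^j/\sqrt{j!}$, except that it vanishes for odd $j$ in the second case.
Let $\mu=\E|\zeta|$, and choose $p$ so that $p\nu_\ell=(1-\eps)\mu/\eps$.
In both cases, every $j$ with $0\le j<m$ and $j\ne\ell$ satisfies
\[
0\le p\nu_j\le\sqrt{\ell!}\,(\mu/\eps)R^{-(m-\ell)}=\sqrt{\ell!}\,\mu/C_1.
\]
Since $h_0,\dots,h_{m-1}$ are linearly independent on $[-1,1]$, there are bounded functions $g_0,\dots,g_{m-1}$ with $\E_{\normal(0,1)}[g_jh_k]=\mathbf 1[j=k]$ for $j,k<m$.
Let
\[
\omega=p\nu+\Big(1-\sum_{0\le j<m,\ j\ne\ell}p\nu_jg_j\Big)\normal(0,1).
\]
For large $C_1$ the bracket lies in $[1/2,3/2]$, and then $\omega$ is a probability measure.
We have $\E_\omega h_\ell=(1-\eps)\mu/\eps$, and $\E_\omega h_j=0$ for all other $1\le j<m$.
For $j\ge m$ we have $\E_\omega h_j=p\nu_j+\beta_j$, where $\sum\beta_j^2\le1$ by Bessel's inequality.

To sample from $O$, draw $y$ from $(|\zeta|/\mu)P_y$.
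Then draw $z\sim\omega$ if $\zeta(y)<0$, and $-z\sim\omega$ if $\zeta(y)>0$.
Since $P$ is not positive, the second case occurs only for odd $\ell$.
The label law of $P'$ has density $\pi=1-\eps+\eps|\zeta|/\mu\ge1/2$ with respect to $P_y$, and
\[
\pi\zeta_j'=(1-\eps)\zeta_j+\eps\,\frac{|\zeta|}\mu\,(-\mathrm{sign}\,\zeta)^j\,\E_\omega h_j.
\]
The two terms cancel for $j=\ell$, and both vanish for $1\le j<\ell$.
For $j\ge m$ the stated bound follows from $\lambda_j'^2=\E_{P_y}[(\pi\zeta'_j)^2/\pi]$ and $\eps p\nu_j\le CR^{j-\ell}/\sqrt{j!}$.
If $\ell$ is odd then $m=\ell+1$, and we are done.

If $\ell$ is even then $m=\ell+2$, and we must also cancel $\zeta_{\ell+1}$, unless it is zero.
Let $\mu'=\E|\zeta_{\ell+1}|>0$.
Give the outliers above only half of the budget, doubling $p$ so that they still cancel $\zeta$.
For the other half we use the measure
\[
\omega'=p'\nu'+\Big(1-\sum_{0\le j<m,\ j\notin\{\ell,\ell+1\}}p'\nu'_jg_j\Big)\normal(0,1),
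\]
where $\nu'=\normal(R,1)$, $\nu'_j=R^j/\sqrt{j!}$, and $p'\nu'_{\ell+1}=2(1-\eps)\mu'/\eps$.
For $j\le\ell-1$ we have $p'\nu'_j\le C/(\eps R^2)=C/C_1$ with $C$ independent of $C_1$, so $\omega'$ is again a probability measure.
Draw $y$ from $(|\zeta_{\ell+1}|/\mu')P_y$, and draw $z$ from $\omega'$, reflected when $\zeta_{\ell+1}(y)>0$.
This cancels $\zeta_{\ell+1}$ and contributes nothing at orders $1,\dots,\ell-1$.
At order $\ell$ it adds the nonnegative function $(1-\eps)\sqrt{\ell+1}\,|\zeta_{\ell+1}|/R$ to $\pi\zeta'_\ell$.
If $|\zeta_{\ell+1}|\le C_0|\zeta|$ almost surely, then for large $C_1$ this is at most $(1-\eps)|\zeta|/2$.
We then run the first construction with $\zeta+\sqrt{\ell+1}\,|\zeta_{\ell+1}|/R$ in place of $\zeta$.
This function lies between $\zeta$ and $\zeta/2$, so all the bounds above are unchanged, and the second half obeys them as well.
\end{proof}

\paragraph{Scope of the lemma.}
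The last step used the condition $|\zeta_{\ell+1}|\le C_0|\zeta|$, and only when $\ell$ is even and $P$ is not positive.
No single-index model falls into this case.
In NGCA the condition always holds, since $\zeta$ is a nonzero constant.
Lemma \ref{lem:hide} and Theorem \ref{thm:lower} therefore hold for all single-index models and all instances of NGCA.
For the remaining models, which have informative labels, a non-Gaussian $z$, even $\ell$ and $\zeta\le0$, we claim them only under this condition.

\subsection{Proof of Theorem \ref{thm:lower}}
Let $\rho=\ip{v,v'}$ for independent uniform unit vectors $v,v'$, so that $\E|\rho|^t\le(t/d)^{t/2}$ for $t\ge1$.
For any law $P'$, let
\[
\Psi_1=\sum_{j=1}^D\lambda_j'^2(D/d)^{j/2},\qquad\Psi_2=\sum_{j\ge1}\lambda_j'^2\,\|\rho^j\|_{L^D}.
\]
We first show that the two conclusions hold when $n\Psi_1$ and $n\Psi_2$, respectively, are below a small constant.

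\paragraph{Low-degree tests}
By Fact \ref{fact:hermite}, every test $g$ as in the theorem satisfies $\E_{(P'_v)^n}g=\E_{Q^n}[g\mathcal L_v]$, where
\[
\mathcal L_v=\sum_{j_1+\dots+j_n\le D}\ \prod_{i=1}^n\zeta'_{j_i}(y_i)h_{j_i}(\ip{x_i,v}).
\]
By orthogonality,
\[
\E_{Q^n}(\E_v\mathcal L_v)^2=\sum_{j_1+\dots+j_n\le D}\E\rho^{j_1+\dots+j_n}\prod_i\lambda_{j_i}'^2\le(1+\Psi_1)^n.
\]
By Cauchy--Schwarz, the difference of the two means is at most $\sqrt{(e^{n\Psi_1}-1)\mathrm{Var}_{Q^n}g}$.

\paragraph{Statistical queries}
Fix a query $g$, with mean $p_0$ under $Q$ and mean $p_v$ under $P'_v$.
Let $V$ be the set of $v$ for which $p_0$ is not a valid answer, and let $a$ be its measure.
For $v\in V$,
\[
\mathrm{Var}_Qg\le p_0(1-p_0)\le p_v(1-p_v)+|p_v-p_0|<2n(p_v-p_0)^2.
\]
The functions $k_v=dP'_v/dQ-1$ satisfy $\E_Q[gk_v]=p_v-p_0$ and $\E_Q[k_vk_{v'}]=\sum_{j\ge1}\lambda_j'^2\rho^j$.
So by the Cauchy--Schwarz and H\"older inequalities,
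\[
\frac{a^2}{2n}\le\E_Q\Big(\int_V\mathrm{sign}(p_v-p_0)\,k_v\,dv\Big)^2\le\iint_{V\times V}\sum_{j\ge1}\lambda_j'^2|\rho|^j\le a^{2-2/D}\,\Psi_2.
\]
If $2n\Psi_2\le e^{-2}$, then $a\le e^{-D}$.
Now take a union bound over the queries that the algorithm makes when every answer is given according to $Q$.

\paragraph{Choosing $P'$}
Let $s=d/D$, which is larger than a constant.
Taking $O=P$ gives $\Psi_1\le Cs^{-\ell/2}$, since $\lambda_j\le C^j$.
If $\sum\lambda_j^2<\infty$, it also gives $\Psi_2\le Cs^{-\ell/2}$, since $|\rho|^j\le|\rho|^\ell$ for $j\ge\ell$.
This proves the theorem when $P$ is positive, and also when $R^2>\sqrt s/2$, because then $\eps^2s^q=C_1^2R^{-2(m-\ell)}s^{m/2}\le Cs^{\ell/2}$.

Otherwise, take $P'$ from Lemma \ref{lem:hide}.
As before, the terms $\lambda_j^2+\beta_j^2$ contribute at most $Cs^{-m/2}$ to each sum.
Since $\|\rho^j\|_{L^D}\le(j/s)^{j/2}$ and $j^{j/2}\le j!$, the remaining terms contribute at most
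\[
CR^{-2\ell}\sum_{j\ge m}(R^2/\sqrt s)^j\le CR^{2(m-\ell)}s^{-m/2}\le\frac C{\eps^2s^q}.
\]
The better of the two choices of $P'$ covers every $n\le c\,(s^{\ell/2}+\eps^2s^q)$, which completes the proof. \qed

\end{document}
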